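# Multicommodity Max-Flow Min-Cut Theorems with Small Constants: A $(1/\pi+o(1))\ln n$ Bound for Uniform Demands in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leighton and Rao proved that the min-cut of an $n$-node uniform multicommodity flow problem is at most $O(\log n)$ times its max-flow, and that this order of growth is best possible. We locate the leading constant for undirected, edge-capacitated networks to within a factor of $1.45$. The ratio never exceeds $(\sqrt{(\ln n)/\pi}+3)^2=(0.318\ldots+o(1))\ln n$, and for every large $n$ it can exceed $0.22\ln n$. The original proof gives about $52\ln n$, and later random-partition methods give about $2\ln n$. For product demands, $\ln n$ can be replaced in the leading term by the entropy of the node weights. For $k$ arbitrary commodities we obtain the bound $(2/\pi+o(1))\ln k$. The same proof embeds every $n$-point metric into $\ell_1$ with distortion $(2/\pi+o(1))\ln n$.

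## 1. Introduction

This paper asks how large the ratio between the min-cut and the max-flow of a multicommodity flow problem can be. Leighton and Rao [1999] answered the question up to a constant factor for uniform demands, and our subject is that factor.

### 1.1. Multicommodity Flow Problems

Throughout, $G=(V,E)$ is a connected undirected network with $n$ nodes and positive edge capacities $C(e)$. Commodity $i$ has distinct endpoints $s_i,t_i$ and a demand $D_i$. The *max-flow* $f$ is the largest number such that $fD_i$ units of every commodity $i$ can be routed at once within the capacities. The *min-cut* is
$$\mathcal S=\min_U\frac{C(U,\bar U)}{D(U,\bar U)},$$
where the numerator is the capacity of the cut, the denominator is the demand that it separates, and cuts separating no demand are ignored. Always $f\le\mathcal S$. We call $\mathcal S/f$ the *gap*.

A *uniform* problem (UMFP) has the same demand between every two nodes. In a *product* problem (PMFP), the demand between $u$ and $v$ is proportional to $\mu(u)\mu(v)$ for a probability distribution $\mu$ on $V$. Scaling all demands does not affect the gap.

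### 1.2. Prior Work

The proof of Leighton and Rao [1999, Theorem 2] bounds the gap of a UMFP by $36\log_2 n\approx52\ln n$. They also proved an $O(\log p)$ bound for PMFPs with $p$ nodes of positive weight, and an $\Omega(\log n)$ lower bound on expanders.

Linial et al. [1995] and Aumann and Rabani [1998] used the embedding of Bourgain [1985] to get $O(\log k)$ for $k$ arbitrary commodities. Günlük [2007] replaced $k$ by the size of a set of nodes that meets every commodity. A recent explicit form of the embedding argument gives $20(1+\lceil\log_2q\rceil)$, where $q$ is the number of terminals [arXiv:2612.40124, Proposition D.1].

The best explicit bound that we know from earlier work comes from the random partitions of Călinescu et al. [2005], summed over scales as in Fakcharoenphol et al. [2004]. Order the terminals at random, and assign each node to the first terminal within distance $r$, if there is one. Integrated over $r$, the probability that two nodes at distance $\ell$ are separated is at most $\ell\sum_{j\le q}1/j$. For two terminals it is at least $\ell/2$. So the gap is at most $2\ln q+2$.

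Bounds of smaller order are known for special networks [Klein et al. 1993] and for a semidefinite relaxation [Arora et al. 2009]. They do not bear on the worst-case ratio $\mathcal S/f$.

### 1.3. Our Max-Flow Min-Cut Results

Let $\Gamma(n)$ be the supremum of the gap over $n$-node UMFPs. We prove that
$$0.22\ln n\ \le\ \Gamma(n)\ \le\ \left(\sqrt{\frac{\ln n}{\pi}}+3\right)^2 .$$
The lower bound holds for all large $n$ (Theorem 1), and the upper bound for all $n\ge2$ (Theorem 4). We do not determine the exact constant.

For a PMFP whose weights have Shannon entropy $\mathcal H$, the gap is at most $\mathcal H/\pi+O(\mathcal H^{2/3}+1)$ (Theorem 8). For arbitrary demands it is at most $(2/\pi+o(1))\ln t$, where $t$ is the size of any set of nodes that meets every commodity (Theorem 9).

The upper bounds use no clustering. We give each node a distribution on the terminals that decays exponentially with distance, take its square root to obtain a unit vector, and split these vectors by a random hyperplane. Section 4 explains why a random union of small clusters cannot achieve the same constant.

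Several ingredients are borrowed.

- Exponentially decaying vectors of this kind relate volume growth to spectrum and volume in Riemannian geometry [Brooks 1981; Besson et al. 1995].
- Hyperplane rounding is due to Goemans and Williamson [1995]. Gaussian fields have been used to find independent sets and bisections in regular graphs of large girth [Csóka et al. 2015; Lyons 2017].
- The view of the uniform gap as an average distortion follows Rabinovich [2008].
- Our handling of many scales adapts the telescoping of Fakcharoenphol et al. [2004] and the measured descent of Krauthgamer et al. [2005].
- The lower bound is the first-moment argument of Bollobás [1988], carried out for the ratio $C(U,\bar U)/(|U||\bar U|)$.

### 1.4. Organization of the Paper

Section 2 proves the lower bound and then the three upper bounds. Section 3 gives a rounding algorithm and the consequences for metric embeddings. Section 4 has remarks and open questions.

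## 2. Max-Flow Min-Cut Theorems

Entropies are measured in nats, and $x_+=\max(x,0)$.

### 2.1. A Bad Example

**Theorem 1.** *For every sufficiently large $n$, there is an $n$-node UMFP with $\mathcal S/f\ge0.485(\log_9n-2)>0.22\ln n$.*

The network is a random 10-regular multigraph. We first show that balanced cuts are the worst case of the union bound.

Let $0<q<1$ and $v=q(1-q)$, and let $H$ be the binary entropy function. Consider two bits with joint distribution
$$P_{11}=q^2+sv,\qquad P_{00}=(1-q)^2+sv,\qquad P_{01}=P_{10}=(1-s)v,$$
for any $s$ that makes these numbers nonnegative. Their mutual information is $I_q(s)=2H(q)+\sum P_{ab}\ln P_{ab}$. It is convex in $s$, with $I_q(0)=I_q'(0)=0$ and $I_q(1)=H(q)$.

**Lemma 2.** *For $0<\eta<1$, we have $I_q(\eta)/H(q)\ge I_{1/2}(\eta)/\ln2$.*

*Proof.* For $0\le s<1$,
$$I_q''(s)=v^2\sum_{a,b}\frac1{P_{ab}}=\frac{v\,\omega_v(s)}{1-s},\qquad\text{where }\ \omega_v(s)=\frac{1+s}{s+(1-s)^2v}.$$
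Put $k(s)=(\eta-s)_+/(1-s)$. Taylor's formula at $\eta$ and at $1$ gives
$$\frac{I_q(\eta)}{H(q)}=\frac{\int_0^1k(s)\,\omega_v(s)\,ds}{\int_0^1\omega_v(s)\,ds}.$$
The function $k$ is nonincreasing. So is $\omega_v/\omega_{1/4}=(y+\frac14)/(y+v)$, where $y=s/(1-s)^2$, because $v\le\frac14$. Two nonincreasing functions have nonnegative covariance under any probability measure. Applying this to the measure with density proportional to $\omega_{1/4}$ proves the lemma. ∎

We take $\eta=0.515$. Then $I_{1/2}(\eta)=0.13920\ldots$, and Lemma 2 gives
$$5I_q(\eta)\ge1.004\,H(q)\qquad\text{for all }q.\tag{1}$$

**Lemma 3.** *For every large $n$, there is a 10-regular multigraph on $n$ nodes in which at least $4.85|U||\bar U|/n$ edges leave each set $U$.*

*Proof.* Take five independent uniform permutations $\sigma_1,\dots,\sigma_5$ of the nodes, and join each $x$ to each $\sigma_i(x)$. A loop counts twice toward the degree.

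Fix $U$ with $|U|=u=qn\le n/2$. If $\sigma_i$ maps $j_i$ nodes of $U$ outside $U$, then $2\sum_ij_i$ edges leave $U$. Writing $j=(1-s)vn$, the standard entropy bounds on binomial coefficients give
$$\Pr[j_i=j]=\binom uj\binom{n-u}j\Big/\binom nu\le(n+1)e^{-nI_q(s)}.$$
If $U$ violates the claim, the five values of $s$ have mean greater than $\eta$. By convexity and (1), the five values of $I_q(s)$ then sum to at least $1.004H(q)$.

There are at most $(n+1)^5$ choices of $(j_i)$ and at most $e^{nH(q)}$ choices of $U$. So some set of size $u$ violates the claim with probability at most
$$(n+1)^{10}e^{-0.004\,nH(u/n)}.$$
For $3000\le u\le n/2$ we have $nH(u/n)\ge3000\ln(n/3000)$, and these probabilities sum to $O(1/n)$.

For $u<3000$, a fixed set spans more than $u$ edges with probability $O(n^{-u-1})$. With probability $1-O(1/n)$ no such set does, and then at least $8u$ edges leave each of them. ∎

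*Proof of Theorem 1.* Give each edge of this graph capacity 1 and each pair of nodes demand 1. Then $\mathcal S\ge4.85/n$. A ball of radius $r$ has at most $2\cdot9^r$ nodes, so the distances from any node sum to at least
$$\sum_{0\le r<\lfloor\log_9n\rfloor}(n-2\cdot9^r)\ge n(\log_9n-2).$$
The total capacity is at most $5n$. Hence $f\cdot\frac{n^2}2(\log_9n-2)\le5n$. The theorem follows, since $0.485/\ln9=0.2207\ldots$. ∎

### 2.2. Finding Small Cuts for Uniform and Product Demands

The next theorem is our main result. The uniform case is $p=n$.

**Theorem 4.** *Every PMFP with $p\ge2$ nodes of positive weight satisfies*
$$f\le\mathcal S\le\left(\sqrt{\frac{\ln p}\pi}+3\right)^2f.$$

For any demands, linear programming duality provides a semimetric $d$ on $V$ such that
$$\sum_{uv\in E}C(uv)\,d(u,v)=f\sum_iD_i\,d(s_i,t_i)>0.\tag{2}$$
It is the shortest-path distance under optimal dual lengths [Leighton and Rao 1999, Section 2.2].

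An *$\ell_1$ semimetric* is a nonnegative combination of the functions $|1_U(x)-1_U(y)|$ for $U\subseteq V$. If $(\phi_x)_{x\in V}$ are integrable random variables, then $\mathbb E|\phi_x-\phi_y|$ is an $\ell_1$ semimetric, as one sees by integrating over level sets. Euclidean distances are of this form, by Gaussian projection. The following reduction is standard.

**Lemma 5.** *Let $d$ satisfy (2). If $\rho\le d$ is an $\ell_1$ semimetric with $\sum_iD_id(s_i,t_i)\le\Gamma\sum_iD_i\rho(s_i,t_i)$, then $\mathcal S\le\Gamma f$.*

*Proof.* Sum the inequality $\mathcal S\,D(U,\bar U)\le C(U,\bar U)$ over the cuts that make up $\rho$. This gives
$$\mathcal S\sum_iD_i\rho(s_i,t_i)\le\sum_{uv\in E}C(uv)\,d(u,v)\le\Gamma f\sum_iD_i\rho(s_i,t_i).\qquad∎$$

We now define the rounding. For a finite set $T$ and $a\in\mathbb R^T$, let $\psi(a)$ be the unit vector with coordinates
$$\psi(a)_z=\frac{e^{-a_z/2}}{\big(\sum_{z'\in T}e^{-a_{z'}}\big)^{1/2}}.$$
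Let $g$ be a standard Gaussian vector in $\mathbb R^T$, and put $\chi(a)=\operatorname{sign}\langle g,\psi(a)\rangle$.

**Lemma 6.** *For all $a,b\in\mathbb R^T$, the angle between $\psi(a)$ and $\psi(b)$ is at most $\|a-b\|_\infty/2$. Moreover,*
$$\frac{1-\langle\psi(a),\psi(b)\rangle}2\le\Pr[\chi(a)\ne\chi(b)]\le\frac{\|a-b\|_\infty}{2\pi}.$$

*Proof.* Put $h=b-a$ and follow the curve $\psi(a+\tau h)$ for $0\le\tau\le1$. Its derivative has coordinates $-\frac12(h_z-\bar h)\psi_z$, where $\bar h=\sum_z\psi_z^2h_z$. The squared speed is therefore one quarter of the variance of $h$ under the distribution $(\psi_z^2)$, which is at most $\|h\|_\infty^2/4$. The curve lies on the unit sphere, so its length bounds the angle.

A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. This gives the upper bound. The lower bound holds because the inner product $c$ lies in $[0,1]$, where $\arccos(c)/\pi\ge(1-c)/2$. ∎

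The next lemma shows that if the average distance is large, then typical pairs of nodes can be given nearly orthogonal vectors. We center the distance to each terminal at its mean. Without this, a small group of terminals close to everything could dominate all the vectors.

**Lemma 7.** *Let $d$ be a semimetric on $V$, and let $X,Y$ be independent with distribution $\mu$. Suppose that*
$$\mathbb E\rho(X,Y)\le1\quad\text{for every $\ell_1$ semimetric }\rho\le d.\tag{3}$$
*Let $T\subseteq V$ be nonempty, let $R=\mathbb E\,d(X,T)$, and let $0<\delta<1$. Then $\Delta=\mathbb E\,d(X,Y)$ satisfies*
$$\Delta\le\frac{4+8R}\delta+\frac{\ln|T|+\ln(16/\delta)}{\pi(1-\delta)}.$$

*Proof.* If $\phi:V\to\mathbb R$ is 1-Lipschitz, then (3) gives
$$\mathbb E\big(\mathbb E\phi-\phi(X)\big)_+=\tfrac12\mathbb E|\phi(X)-\mathbb E\phi|\le\tfrac12\mathbb E|\phi(X)-\phi(Y)|\le\tfrac12.\tag{4}$$
The function $m(x)=\mathbb E\,d(x,Y)$ is 1-Lipschitz and has mean $\Delta$. Set $\beta=\pi(1-\delta)$ and $s=2/\delta$. For $x\in V$, define $a^x\in\mathbb R^T$ by
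$$a^x_z=\beta\big(d(x,z)-m(z)\big),$$
and write $\psi_x=\psi(a^x)$.

Since $\|a^x-a^y\|_\infty\le\beta d(x,y)$, Lemma 6 shows that the $\ell_1$ semimetric
$$\rho(x,y)=\frac{2\pi}\beta\Pr[\chi(a^x)\ne\chi(a^y)]\tag{5}$$
is at most $d$. It also shows that $\mathbb E\rho(X,Y)\ge\frac\pi\beta(1-\|\mathbb E\psi_X\|^2)$. By (3),
$$\|\mathbb E\psi_X\|\ge\sqrt\delta.\tag{6}$$

We now bound the same norm from above. Call $z\in T$ *near* $x$ if $d(x,z)<m(z)-s$. Write $\psi_x=\psi_x'+\psi_x''$, where $\psi'_x$ keeps the near coordinates and $\psi''_x$ keeps the others.

For fixed $z$, apply (4) to $d(\cdot,z)$. By Markov's inequality, $z$ is near $X$ with probability at most $1/(2s)=\delta/4$. Cauchy–Schwarz in each coordinate then gives
$$\|\mathbb E\psi_X'\|^2\le\frac\delta4\sum_z\mathbb E\,(\psi_X)_z^2=\frac\delta4.$$
Together with (6), this yields $\mathbb E\|\psi_X''\|\ge\sqrt\delta/2$.

Call $x$ *bad* if $m(x)-2d(x,T)<\Delta-(1+4R)s$. By (4), the nonnegative variable $(\Delta-m(X))_++2d(X,T)$ has mean at most $(1+4R)/2$. So $X$ is bad with probability at most $\delta/4\le\sqrt\delta/4$. Since $\|\psi''_x\|\le1$ always, some $x$ that is not bad has $\|\psi_x''\|\ge\sqrt\delta/4$.

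For this $x$, every $z$ that is not near has $e^{-a^x_z}\le e^{\beta s}$. A point $z\in T$ closest to $x$ has
$$m(z)-d(x,z)\ge m(x)-2d(x,T)\ge\Delta-(1+4R)s,$$
which bounds the normalizing sum of $\psi_x$ from below. Therefore
$$\frac\delta{16}\le\|\psi_x''\|^2\le|T|\,e^{\beta((2+4R)s-\Delta)}.$$
Taking logarithms completes the proof. ∎

*Proof of Theorem 4.* Take $d$ as in (2). The maximum of $\mathbb E\rho(X,Y)$ over $\ell_1$ semimetrics $\rho\le d$ is attained, by compactness. It is positive, since some $d(\cdot,z)$ is nonconstant on the support of $\mu$. Scale $d$ so that this maximum is 1. Then (3) holds, and Lemma 5 gives
$$\mathcal S/f\le\Delta.\tag{7}$$

Let $T$ be the support of $\mu$, so that $R=0$. Put $L=\sqrt{(\ln p)/\pi}>0.4$ and $\delta=2/(L+3)$. Lemma 7 gives
$$\Delta\le(L+3)\left(2+\frac{L^2+\ln(8L+24)/\pi}{L+1}\right).$$
Since $\ln(8L+24)\le\ln24+L/3<\pi(2L+1)$, the fraction is less than $L+1$. Hence $\Delta<(L+3)^2$. ∎

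### 2.3. Unequal Node Weights

A smaller choice of $T$ improves the bound when the weights are far from uniform.

**Theorem 8.** *For a PMFP, let $\mathcal H=\sum_z\mu(z)\ln(1/\mu(z))$. Then $\mathcal S/f\le\mathcal H/\pi+O(\mathcal H^{2/3}+1)$.*

*Proof.* Scale $d$ as above, so that (3) and (7) hold. Put $B=\max(\mathcal H,8)$ and
$$T=\{z:\mu(z)\ge e^{-B-B^{2/3}}\}.$$
Then $\ln|T|\le B+B^{2/3}$. Markov's inequality for $\ln(1/\mu(X))$ gives $\mu(T)\ge1/(1+B^{1/3})$. By (3),
$$1\ge\mathbb E|d(X,T)-d(Y,T)|\ge2\mu(T)R,$$
so $R\le B^{1/3}$. Lemma 7 with $\delta=B^{-1/3}\le\frac12$ now gives $\Delta\le B/\pi+O(B^{2/3})$. ∎

### 2.4. Dealing with Arbitrary Demands

**Theorem 9.** *Suppose that a set $T$ of $t\ge2$ nodes contains an endpoint of every commodity. Then*
$$\mathcal S/f\le\frac2\pi\ln t+O\big((\ln t)^{11/12}\big).$$

The commodities may now lie at very different distances, so one decay rate $\beta$ does not suffice. We use a geometric sequence of rates and let each node weight them by its own distance profile.

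Fix any semimetric $d$ on $V$ and a parameter $0<\varepsilon\le1/10$. For $j\in\mathbb Z$, put $\beta_j=(1+\varepsilon)^j$. Write $x_z=d(x,z)$ for $z\in T$. Let $\psi_j(x)$ and $\chi_j(x)$ be the values of $\psi$ and $\chi$ at $(\beta_jx_z)_{z\in T}$. Define
$$\Lambda_x(\beta)=\ln\sum_{z\in T}e^{-\beta x_z},\qquad r_j(x)=\frac{\Lambda_x(\beta_{j-1})-\Lambda_x(\beta_j)}{\beta_j-\beta_{j-1}},\qquad w_j(x)=r_{j-1}(x)-r_j(x).$$
Informally, $r_j(x)$ is the distance from $x$ to the terminals that dominate at rate $\beta_j$.

**Lemma 10.** *The following hold for every $x$.*

1. *The sequence $r_j(x)$ is nonincreasing. It tends to $\frac1t\sum_zx_z$ as $j\to-\infty$ and to $d(x,T)$ as $j\to\infty$.*
2. *$\sum_j\beta_jw_j(x)\le(1+\varepsilon)\ln t$.*
3. *Each $w_j$ is $(6/\varepsilon)$-Lipschitz.*

*Proof.* The function $\Lambda_x$ is convex, and $-\Lambda_x'(\beta)$ is the mean of $x_z$ under weights proportional to $e^{-\beta x_z}$. Since $r_j(x)$ is the average of $-\Lambda_x'$ over $[\beta_{j-1},\beta_j]$, part 1 follows.

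For part 2, consider the value at $\beta=0$ of the $j$th secant line,
$$b_j=\Lambda_x(\beta_j)+\beta_jr_j(x)=\Lambda_x(\beta_{j-1})+\beta_{j-1}r_j(x).$$
By convexity, $b_j\le\Lambda_x(0)=\ln t$. Also $b_j\ge0$, because $\Lambda_x(\beta)\ge-\beta d(x,T)$ and $r_j(x)\ge d(x,T)$. Finally, $b_{j-1}-b_j=\beta_{j-1}w_j(x)$, so the sum telescopes.

For part 3, $\Lambda_x(\beta)$ is $\beta$-Lipschitz in $x$. Hence $r_j$ has Lipschitz constant at most $(2+\varepsilon)/\varepsilon\le3/\varepsilon$. ∎

For nodes $x,y$ at distance $\ell>0$, call the index $j$ *separating* if
$$r_j(x)+r_j(y)\le(1-\varepsilon)\ell\qquad\text{and}\qquad\beta_j\ell\ge\varepsilon^{-4}.$$

**Lemma 11.** *If $j$ is separating, then $\langle\psi_j(x),\psi_j(y)\rangle\le\varepsilon$.*

*Proof.* Put $\gamma=\beta_j-\beta_{j-1}\ge\varepsilon\beta_j/2$. The inequality $x_z+y_z\ge\ell$ and Cauchy–Schwarz give
$$\sum_ze^{-\beta_j(x_z+y_z)/2}\le e^{-\gamma\ell/2}\,e^{(\Lambda_x(\beta_{j-1})+\Lambda_y(\beta_{j-1}))/2}.$$
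After normalization, the inner product is at most
$$\exp\Big(-\frac\gamma2\big(\ell-r_j(x)-r_j(y)\big)\Big)\le e^{-1/(4\varepsilon^2)}\le4\varepsilon^2\le\varepsilon.\qquad∎$$

The leading term of the bound comes from the following $\ell_1$ semimetric. Truncate the weights to $u_j(x)=(w_j(x)-\varepsilon^{-2}/\beta_j)_+$, and set
$$\rho_1(x,y)=\sum_j\mathbb E\big|u_j(x)\chi_j(x)-u_j(y)\chi_j(y)\big|.$$

**Lemma 12.** *We have $\rho_1\le(1/\pi+25\varepsilon)(\ln t)\,d$. For nodes $x,y$ at positive distance,*
$$\rho_1(x,y)\ge\frac{1-\varepsilon}2\sum_{j\text{ separating}}\big(u_j(x)+u_j(y)\big).$$

*Proof.* Let $p_j=\Pr[\chi_j(x)\ne\chi_j(y)]$. The $j$th term of $\rho_1$ equals
$$|u_j(x)-u_j(y)|+2p_j\min(u_j(x),u_j(y)).\tag{8}$$
By Lemma 10(2), each node has at most $2\varepsilon^2\ln t$ indices with $u_j>0$. By Lemma 10(3), the first terms in (8) therefore sum to at most $24\varepsilon(\ln t)\,d(x,y)$.

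Lemma 6 gives $2p_j\le\beta_jd(x,y)/\pi$. By Lemma 10(2), the second terms sum to at most $(1+\varepsilon)(\ln t)\,d(x,y)/\pi$. This proves the upper bound.

Expression (8) is at least $p_j(u_j(x)+u_j(y))$. For separating $j$, Lemmas 6 and 11 give $p_j\ge(1-\varepsilon)/2$. ∎

The truncation can lose too much for pairs that are already separated at a small value of $\beta_j\ell$. A Euclidean map handles these pairs at lower-order cost.

**Lemma 13.** *There is an $\ell_1$ semimetric $\rho_2\le O(\varepsilon^{-1}\sqrt{\ln t})\,d$ with the following property. If $x,y$ at distance $\ell$ have a separating index $j$ with $\beta_j\ell\le2\varepsilon^{-4}$, then $\rho_2(x,y)\ge\varepsilon^4\ell/3$.*

*Proof.* Put $\hat x_z=x_z-d(x,T)\ge0$ and $K_j(x)=\ln\sum_ze^{-\beta_j\hat x_z}$. Then $K_j(x)$ lies in $[0,\ln t]$, is nonincreasing in $j$, and is $2\beta_j$-Lipschitz in $x$. Let $N=O(\varepsilon^{-2})$ be the least integer with $(1+\varepsilon)^N\ge\varepsilon^{-6}$. Define
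$$c_j(x)=\min\Big(1,\big(5K_{j-N}(x)-5K_j(x)-1\big)_+\Big),\qquad F(x)=\bigoplus_j\frac{c_j(x)\psi_j(x)}{\beta_j},$$
and let $\rho_2(x,y)=\|F(x)-F(y)\|_2$.

Since $\sum_j(K_{j-N}(x)-K_j(x))\le N\ln t$, at most $5N\ln t$ blocks of $F(x)$ are nonzero. The function $c_j$ is $20\beta_j$-Lipschitz, so each block is 21-Lipschitz by Lemma 6. Hence $\rho_2\le21\sqrt{10N\ln t}\;d$.

Now let $j$ be as in the statement. Put $Z_x=e^{K_j(x)}$ and $Z_y=e^{K_j(y)}$, and assume by symmetry that $Z_x\le Z_y$. We have $|\hat x_z-\hat y_z|\le2\ell$ and $\beta_{j-N}\ell\le2\varepsilon^2$. Therefore
$$e^{-\beta_{j-N}\hat x_z}\ge e^{-4\varepsilon^2}\max\big(e^{-\beta_j\hat x_z},e^{-\beta_j\hat y_z}\big).$$
Sum over $z$, using $\max(A,B)\ge A+B-\sqrt{AB}$. The vector $\psi(a)$ does not change when a constant is added to $a$, so Lemma 11 applies and gives
$$e^{K_{j-N}(x)}\ge e^{-4\varepsilon^2}\big(Z_x+Z_y-\varepsilon\sqrt{Z_xZ_y}\big)\ge e^{-4\varepsilon^2}(2-\varepsilon)Z_x\ge e^{2/5}Z_x.$$
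Thus $c_j(x)=1$. Projecting the $j$th block of $F(x)-F(y)$ onto $\psi_j(x)$ shows that $\rho_2(x,y)\ge(1-\varepsilon)/\beta_j\ge\varepsilon^4\ell/3$. ∎

**Lemma 14.** *There is an $\ell_1$ semimetric $\rho\le\big(\frac2\pi\ln t+O((\ln t)^{11/12})\big)d$ such that $\rho(x,y)\ge d(x,y)$ for all $x\in T$ and $y\in V$.*

*Proof.* Let
$$\rho'(x,y)=2\rho_1(x,y)+3\varepsilon^{-4}\rho_2(x,y)+\varepsilon^{-1}|d(x,T)-d(y,T)|.$$
We claim that $\rho'(x,y)\ge(1-6\varepsilon)\ell$ whenever $x\in T$ and $\ell=d(x,y)>0$.

If $d(y,T)\ge\varepsilon\ell$, the last term suffices. Otherwise, by Lemma 10(1), the sequence $r_j(x)+r_j(y)$ decreases from a limit of at least $\ell$ to the limit $d(y,T)<\varepsilon\ell$. Let $J$ be the first index at which it is at most $(1-\varepsilon)\ell$.

*Case 1: $\beta_J\ell<\varepsilon^{-4}$.* The first $j$ with $\beta_j\ell\ge\varepsilon^{-4}$ is separating and has $\beta_j\ell\le2\varepsilon^{-4}$. Lemma 13 proves the claim.

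*Case 2: $\beta_J\ell\ge\varepsilon^{-4}$.* Every $j\ge J$ is separating, and $\sum_{j\ge J}1/\beta_j\le(1+\varepsilon)\varepsilon^3\ell$. Hence
$$\sum_{j\ge J}\big(u_j(x)+u_j(y)\big)\ge r_{J-1}(x)+r_{J-1}(y)-d(y,T)-2(1+\varepsilon)\varepsilon\ell\ge(1-5\varepsilon)\ell.$$
Lemma 12 proves the claim.

Set $\rho=\rho'/(1-6\varepsilon)$. By Lemmas 12 and 13,
$$\rho\le\Big(\frac2\pi\ln t+O\big(\varepsilon\ln t+\varepsilon^{-5}\sqrt{\ln t}\big)\Big)d.$$
Choose $\varepsilon=(\ln t)^{-1/12}/11$, which is less than $1/10$ for all $t\ge2$. ∎

To prove Theorem 9, apply Lemma 14 to the semimetric in (2), divide $\rho$ by the factor in its upper bound, and use Lemma 5.

## 3. Applications

### 3.1. Sparsest Cuts

The proof of Theorem 4 gives a simple way to round the flow relaxation. We assume exact real arithmetic and Gaussian sampling.

**Corollary 15.** *Given a PMFP with $p\ge2$ nodes of positive weight, a semimetric satisfying (2), and $0<\gamma\le1$, one can find a cut with*
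$$\frac{C(U,\bar U)}{D(U,\bar U)}\le(1+\gamma)\Big(\sqrt{(\ln p)/\pi}+3\Big)^2f$$
*in expected time polynomial in $n$ and $1/\gamma$.*

*Proof.* Normalize the demands to $2\mu(u)\mu(v)$. Take $T,L,\delta$ as in the proof of Theorem 4, and scale $d$ so that $\Delta=(L+3)^2$. Let $W=\sum C(uv)d(u,v)=f\Delta$.

The proof that $\Delta<(L+3)^2$ used (3) only for the function $m$, the functions $d(\cdot,z)$, and the semimetric (5). So one of these violates (3). If a function does, then one of its level sets has ratio at most $W$.

Otherwise, let $U=\{x:\chi(a^x)=1\}$ and $\kappa=\beta/(2\pi)\ge1/6$. Then $\mathbb E\,C(U,\bar U)\le\kappa W$ and $\mathbb E\,D(U,\bar U)\ge\kappa$. The variable
$$D(U,\bar U)-\frac{C(U,\bar U)}{(1+\gamma)W}$$
is at most $1/2$ and has mean at least $\gamma/12$. It is therefore positive with probability at least $\gamma/6$, and we sample until this happens. ∎

This guarantee compares the cut with the max-flow. As an approximation to $\mathcal S$ alone, the algorithm of Arora et al. [2009] is asymptotically better.

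### 3.2. Embeddings into $\ell_1$

**Corollary 16.** *Every $n$-point metric embeds into $\ell_1$ with distortion at most $(2/\pi+o(1))\ln n$. It also has a nonexpanding map into $\ell_1$ that shrinks the average distance by a factor of at most $(\sqrt{(\ln n)/\pi}+3)^2$. For large $n$, neither bound can be replaced by $0.22\ln n$.*

*Proof.* The first assertion is Lemma 14 with $T=V$. The second was shown, for an arbitrary nonzero $d$, in the proof of Theorem 4. The third follows from Lemma 5 and Theorem 1. ∎

## 4. Remarks and Open Questions

A random union of small clusters cannot reach the constant $1/\pi$. It is a standard fact that in a random cubic graph, every set $U$ of $o(n)$ nodes has at least $(1-o(1))|U|$ outgoing edges. Take any partition into such sets, and assign its parts to the two sides by fair coins. The expected capacity of the cut is at least $(1-o(1))n/4$, and the demand across it is at most $n^2/4$. Counting path lengths gives $f\le(3+o(1))/(n\log_2n)$. The ratio of the two expectations is thus at least $0.48(\ln n)f$ for large $n$.

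Three questions remain open.

1. Does $\Gamma(n)/\ln n$ converge, and if so, where in $[0.22,1/\pi]$ is its limit?
2. Is the factor of 2 between Theorems 4 and 9 necessary? It arises because Lemma 11 needs the radii around both endpoints of a commodity to sum to less than their distance.
3. What are the best constants for directed networks and for node capacities? Our upper bounds do not cover either case.

## References

ARORA, S., RAO, S., AND VAZIRANI, U. 2009. Expander flows, geometric embeddings and graph partitioning. *J. ACM 56*, 2.

arXiv:2612.40124. A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks. Preprint.

AUMANN, Y. AND RABANI, Y. 1998. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput. 27*, 291–301.

BESSON, G., COURTOIS, G., AND GALLOT, S. 1995. Entropies et rigidités des espaces localement symétriques de courbure strictement négative. *Geom. Funct. Anal. 5*, 731–799.

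BOLLOBÁS, B. 1988. The isoperimetric number of random regular graphs. *European J. Combin. 9*, 241–244.

BOURGAIN, J. 1985. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math. 52*, 46–52.

BROOKS, R. 1981. A relation between growth and the spectrum of the Laplacian. *Math. Z. 178*, 501–508.

CĂLINESCU, G., KARLOFF, H., AND RABANI, Y. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput. 34*, 358–372.

CSÓKA, E., GERENCSÉR, B., HARANGI, V., AND VIRÁG, B. 2015. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Structures Algorithms 47*, 284–303.

FAKCHAROENPHOL, J., RAO, S., AND TALWAR, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci. 69*, 485–497.

GOEMANS, M. X. AND WILLIAMSON, D. P. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM 42*, 1115–1145.

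GÜNLÜK, O. 2007. A new min-cut max-flow ratio for multicommodity flows. *SIAM J. Discrete Math. 21*, 1–15.

KLEIN, P., PLOTKIN, S., AND RAO, S. 1993. Excluded minors, network decomposition, and multicommodity flow. In *Proc. 25th STOC*, 682–690.

KRAUTHGAMER, R., LEE, J. R., MENDEL, M., AND NAOR, A. 2005. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal. 15*, 839–858.

LEIGHTON, T. AND RAO, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM 46*, 787–832.

LINIAL, N., LONDON, E., AND RABINOVICH, Y. 1995. The geometry of graphs and some of its algorithmic applications. *Combinatorica 15*, 215–245.

LYONS, R. 2017. Factors of IID on trees. *Combin. Probab. Comput. 26*, 285–300.

RABINOVICH, Y. 2008. On average distortion of embedding metrics into the line. *Discrete Comput. Geom. 39*, 720–733.
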